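# Exact atom identification from typical near-optimal dual solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual-based identification rules for gauge-regularized data fitting return a superset of the optimal atomic support. On degenerate problems this superset can be far too large, even at the dual solution. The reverse inclusion is established here for all but a vanishing fraction, by volume, of the near-optimal dual vectors. It is also shown that the frequencies with which these vectors expose the atoms recover the optimal coefficients. Both results hold for every compact dictionary and require neither smoothness nor strict complementarity. For smooth losses, the square-root tolerance of Fan, Fang, and Friedlander is replaced, for the purpose of solving the cardinality-constrained problem, by a tolerance that is linear in the dual gap and has the best possible constant. Primal retrieval consequently returns exactly feasible points for polyhedral and spectral dictionaries, and for any dictionary on which the optimal support is small enough.

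**Keywords:** convex analysis, sparse optimization, low-rank optimization, degeneracy, primal retrieval.

## 1 Introduction

Suppose that observations $b\in\mathbb R^m$ are to be explained by a model assembled from a few elements, or atoms, of a dictionary $\mathcal A\subset\mathbb R^n$. Sparse regression, low-rank matrix recovery, and spike deconvolution all have this form. The task is to

$$\text{find } x\in\mathbb R^n\quad\text{such that}\quad f(b-Mx)\le\alpha\quad\text{and}\quad\operatorname{card}_{\mathcal A}(x)\le k, \tag{P}$$

where $f$ is a convex loss, $M$ is a linear operator, and $\operatorname{card}_{\mathcal A}(x)$ is the least number of atoms whose conic hull contains $x$.

Fan, Fang, and Friedlander [10] approach (P) through the dual of a convex relaxation, whose variable $y$ needs only $O(m)$ storage. Their main theorem concerns a smooth loss and a vector $y$ with dual gap $\Delta$. It says that every atom of an optimal support comes within $O(\sqrt\Delta)$ of maximizing $\langle a,M^*y\rangle$. They retrieve a primal point by minimizing the loss over the leading $k$ atoms.

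That theorem gives only one inclusion. As $\Delta\to0$ it retains every atom exposed by the dual solution, and there may be $n$ such atoms when one would do. The retrieval guarantees in [10] therefore rely on a nondegeneracy margin or a spectral gap. For low-rank matrices they give only approximate feasibility, and retrieval for non-polyhedral, non-spectral dictionaries is left open.

### 1.1 Approach

We study the whole set $\mathcal Y(\Delta)$ of dual vectors with gap at most $\Delta$. This set is a convex body, and a typical point in it reveals more than the dual solution does. We prove three statements, each for all three relaxations considered in [10].

1. **Support.** For all but a vanishing fraction of $y\in\mathcal Y(\Delta)$, the atoms exposed to within a suitable tolerance $O(\Delta)$ converge to the set of atoms that optimal solutions use. For a finite dictionary the two sets are equal (Theorem 7 and Corollary 8).
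2. **Coefficients.** The distribution of the atom exposed by a uniformly random $y\in\mathcal Y(\Delta)$ is, after scaling, an $O(m\Delta)$-optimal atomic decomposition (Theorem 7).
3. **Tolerance.** For a smooth loss and every $y\in\mathcal Y(\Delta)$, an explicit tolerance linear in $\Delta$ keeps enough atoms to match the misfit and the support size of any solution (Theorem 10).

These results motivate one extra step, line 2 below, in the retrieval algorithm of [10]. Here $d$ is the dual objective, and $\mathsf{EssCone}_{\mathcal A,k}(M^*y)$ is a cone of points of cardinality at most $k$ generated by the leading atoms; see §6.

> **Algorithm 1: primal retrieval from typical dual vectors**
>
> Choose positive numbers $\eta_t\to0$. For $t=1,2,\dots$:
>
> 1. Obtain a feasible $y^{(t)}$ from any method for which $d(y^{(t)})\to\min d$.
> 2. Draw $y$ uniformly from $\{z\mid d(z)\le d(y^{(t)})+\eta_t\}$.
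> 3. Minimize $f(b-Mx)$ over $x\in\mathsf{EssCone}_{\mathcal A,k}(M^*y)$.
> 4. Stop if this yields a point with $f(b-Mx)\le\alpha$.

The stopping test has no tolerance. We prove that the algorithm terminates with probability one for polyhedral and spectral dictionaries, whether or not the problem is degenerate (Corollary 16).

## 2 Related work

Gap safe screening [19] has been extended to gauges [10, 22] and to locally strongly concave duals [5]. Smaller safe regions are given by Yamada and Yamada [24] and by Tran et al. [23]. All of these rules enclose the dual solution in a region, so none can discard an atom that the dual solution exposes. Ding et al. [7] recover approximate solutions of semidefinite programs from approximate dual solutions under strict complementarity. The elementary part (a) of our Theorem 7 and the compression step in Proposition 13 follow their approximate-complementarity argument.

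Several works allow degeneracy. Fadili et al. [9] and Díaz et al. [6] prove identification results that leave the weakly active indices undecided. Those indices can be resolved when both primal and dual estimates are stored [8], or along the central path of a linear or semidefinite program [13, 18]. The work closest to Theorem 7(b) is the reciprocity between primal and dual level sets described by Freund [11] and used in the max central path of Allamigeon et al. [1]. We use the same reciprocity, but obtain a statement about most dual points that needs no barrier and applies to any compact dictionary.

Primal recovery by averaging along the trajectory of a dual method is classical; see [20]. Yurtsever et al. [25] sketch conditional-gradient iterates to obtain approximate low-rank solutions without strict complementarity, and Carmon et al. [3] use a sequence of regularized problems. Theorem 7(c) involves neither a trajectory nor a regularizer. Its mechanism is related to Minkowski's theorem that a surface-area measure is centered, and to the analogous fact for moment measures [4]. Random maximizers also appear in perturbed optimizers [2], and a similar factor $m$ appears in simulated annealing [15]. We have not found a previous description of the optimal coefficients as volume fractions of dual level sets.

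Theorem 10 exploits the shrinkage bias of convex relaxations, which is the usual motivation for refitting [17].

## 3 Preliminaries

Throughout, $\mathcal A$ is compact, $0\in\operatorname{conv}\mathcal A$, and $f:\mathbb R^m\to[0,\infty)$ is convex. We assume that $\operatorname{dom}f^*$ has nonempty interior. This loses no generality: $f$ depends only on the projection of its argument onto the span of $\operatorname{dom}f^*$, and we may replace $\mathbb R^m$ by that span. Smoothness is assumed only where stated. When $f$ is $L$-smooth, we write

$$\|M\|_{\mathcal A}:=\max_{a\in\mathcal A}\|Ma\|_2,\qquad K:=L\|M\|_{\mathcal A}^2 .$$

A *decomposition* is a finite nonnegative Borel measure $\mu$ on $\mathcal A$. It has mass $|\mu|:=\mu(\mathcal A)$ and represents the point $x_\mu:=\int a\,d\mu(a)$. By Carathéodory's theorem, some finitely supported decomposition has the same mass and represents the same point. The gauge is $\gamma_{\mathcal A}(x):=\inf\{|\mu|\mid x_\mu=x\}$. We write $\delta_a$ for the unit mass at $a$, and $\iota$ for a $0/\infty$ indicator function.

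**Definition 1 (Atomic support).** A finite set $S\subseteq\mathcal A$ is a *support set* of $x$ if $x=\sum_{a\in S}c_aa$, with every $c_a>0$ and $\sum_{a\in S}c_a=\gamma_{\mathcal A}(x)$.

**Definition 2 (Slack and exposed atoms).** Let $\sigma_{\mathcal A}(z):=\max_{a\in\mathcal A}\langle a,z\rangle$. The *slack* of an atom and the set of *$\epsilon$-exposed atoms* are

$$s_a(y):=\sigma_{\mathcal A}(M^*y)-\langle Ma,y\rangle,\qquad \mathcal E_{\mathcal A}(M^*y,\epsilon):=\{a\in\mathcal A\mid s_a(y)\le\epsilon\}.$$

Each $s_a$ is nonnegative, positively homogeneous, and $2\|M\|_{\mathcal A}$-Lipschitz. We fix any Borel selection $a(y)\in\mathcal E_{\mathcal A}(M^*y,0)$ and call it the atom exposed by $y$.

## 4 Atomic-sparse optimization

The three relaxations of (P) are

$$\min_x\ f(b-Mx)+\lambda\gamma_{\mathcal A}(x), \tag{P$_1$}$$

$$\min_x\ f(b-Mx)\quad\text{subject to}\quad\gamma_{\mathcal A}(x)\le\tau, \tag{P$_2$}$$

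$$\min_x\ \gamma_{\mathcal A}(x)\quad\text{subject to}\quad f(b-Mx)\le\alpha, \tag{P$_3$}$$

with $\lambda,\tau>0$. We fix $i\in\{1,2,3\}$ and make the following standing assumption, which places no condition on complementarity or uniqueness.

**Assumption 3.** The origin does not solve (P$_i$). If $i=2$, every solution has $\gamma_{\mathcal A}(x)=\tau$. If $i=3$, some $x\in\operatorname{cone}\mathcal A$ has $f(b-Mx)<\alpha$.

In terms of decompositions, (P$_i$) and its dual minimize, respectively,

$$p(\mu):=F(b-Mx_\mu)+h(|\mu|)\qquad\text{and}\qquad d(y):=g(y)+h^*(\sigma_{\mathcal A}(M^*y)).$$

Here $g(y):=F^*(y)-\langle b,y\rangle$ and $h^*(s):=\sup_{t\ge0}\{st-h(t)\}$, with the following choices.

| $i$ | $F$ | $h(t)$ | $h^*(s)$ for $s\ge0$ |
|---|---|---|---|
| 1 | $f$ | $\lambda t$ | $\iota_{s\le\lambda}$ |
| 2 | $f$ | $\iota_{t\le\tau}$ | $\tau s$ |
| 3 | $\iota_{f\le\alpha}$ | $t$ | $\iota_{s\le1}$ |

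For $i=3$ we put $\lambda:=1$. For $i=1,3$ we let $\tau>0$ denote the largest gauge value of a solution. The minimizers of $p$ are exactly the minimal-mass decompositions of the solutions of (P$_i$). Appendix A shows that the optimal values $p^*$ and $d^*=-p^*$ are attained.

These are the duals used in [10]. Indeed, for $i=3$ and a dual feasible $y\ne0$, Lagrange duality gives

$$d(y)=\min_{\beta>0}d(y,\beta),\qquad d(y,\beta):=\beta\big(f^*(y/\beta)+\alpha\big)-\langle b,y\rangle .$$

For $i=1,2$ we use the convention $\beta=1$ and $d(y,1)=d(y)$.

**Definition 4.** The *optimal support* $\mathcal S^*$ is the union of all support sets of all solutions of (P$_i$). For $\Delta>0$ and a closed set $\mathcal B\subseteq\mathcal A$, let

$$\mathcal Y(\Delta):=\{y\mid d(y)\le d^*+\Delta\},\qquad \omega(\mathcal B,\Delta):=\sup\{\mu(\mathcal B)\mid p(\mu)\le p^*+\Delta\}.$$

Thus $\omega(\mathcal B,\Delta)$ is the largest weight that a near-optimal decomposition can place on $\mathcal B$. The set $\mathcal Y(\Delta)$ is compact and convex, and has nonempty interior (Lemma 18). We write $\mathbb P_\Delta$ for the uniform distribution on it, and $\nu_\Delta$ for the distribution of $a(y)$ when $y\sim\mathbb P_\Delta$.

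## 5 Atom identification

Our starting point is the following result.

**Theorem 5 (Fan, Fang, and Friedlander [10, Theorem 5]).** Let $f$ be $L$-smooth and $y\in\mathcal Y(\Delta)$. Then $\mathcal S^*\subseteq\mathcal E_{\mathcal A}(M^*y,\epsilon_i)$, where

$$\epsilon_1=\sqrt{2K\Delta},\qquad\epsilon_2=2\sqrt{2K\Delta},\qquad\epsilon_3=2\sqrt{2\bar\beta K\big(\max\{d(y,\underline\beta),d(y,\bar\beta)\}-d^*\big)},$$

and $\underline\beta\le\bar\beta$ are positive bounds on the optimal $\beta$.

No choice of tolerance turns this inclusion into an equality for every near-optimal $y$.

**Example 6 (Degeneracy).** In (P$_1$), let $\mathcal A=\{\pm e_1,\dots,\pm e_n\}$, $M=I$, $f=\frac12\|\cdot\|^2$, $\lambda=1$, and $b=(n+1,1,\dots,1)$. The solution $x^*=ne_1$ is feasible for (P) with $k=1$ and $\alpha=n/2$. The dual solution $y^*=(1,\dots,1)$ exposes all of $e_1,\dots,e_n$.

The vectors $y^*-se_1$, with $0<s<1$, have gap $ns+s^2/2$ and rank $e_1$ below $e_2,\dots,e_n$. For every $k<n$, their leading $k$ atoms give misfit at least $(n+1)^2/2$. Placing these vectors on the diagonal of a matrix gives the same failure for the nuclear norm. ∎

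Our main theorem shows that such dual vectors are exceptional.

**Theorem 7 (Two-sided atom identification).** There is a constant $\underline c>0$ such that the following hold for every $\Delta>0$.

**(a)** Every $y\in\mathcal Y(\Delta)$ satisfies $\mathcal S^*\subseteq\mathcal E_{\mathcal A}(M^*y,\Delta/\underline c)$.

**(b)** For every closed $\mathcal B\subseteq\mathcal A$ and every $\epsilon\ge0$,

$$\mathbb P_\Delta\big[\mathcal E_{\mathcal A}(M^*y,\epsilon)\cap\mathcal B\ne\emptyset\big]\le m\Big(\frac\epsilon\Delta+\frac1\tau\Big)\,\omega(\mathcal B,\Delta).$$

If $\mathcal B\cap\mathcal S^*=\emptyset$, then $\omega(\mathcal B,\Delta)\to0$ as $\Delta\to0$.

**(c)** If $i=2$, then

$$p(\tau\nu_\Delta)\le p^*+m\Delta .$$

If $i\in\{1,3\}$ and $2(m+1)\Delta\le\lambda\tau$, then for some $t>0$,

$$p(t\nu_\Delta)\le p^*+\frac{2p^*}{\lambda\tau}(m+1)\Delta .$$

**Corollary 8 (Exact identification).** Let $\Delta\to0$, and fix $C\ge1/\underline c$.

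**(a)** Under $\mathbb P_\Delta$, the Hausdorff distance between $\mathcal E_{\mathcal A}(M^*y,C\Delta)$ and $\mathcal S^*$ tends to zero in probability. If $\mathcal A$ is finite, then

$$\mathbb P_\Delta\big[\mathcal E_{\mathcal A}(M^*y,C\Delta)=\mathcal S^*\big]\to1 .$$

**(b)** Every weak limit point of $\nu_\Delta$ equals $\mu/|\mu|$ for a minimizer $\mu$ of $p$. In particular, if $\sum_ac_a\delta_a$ is the only minimizer, then for each of its atoms $a$ and each sufficiently small $\rho>0$,

$$\frac{\operatorname{vol}\{y\in\mathcal Y(\Delta)\mid\|a(y)-a\|<\rho\}}{\operatorname{vol}\mathcal Y(\Delta)}\longrightarrow\frac{c_a}{\tau}.$$

The least-squares case of (P$_2$) shows why volumes encode coefficients. The function $(d^*+\Delta-d)_+$ is Lipschitz with compact support, so its gradient integrates to zero. Since $\nabla d(y)=y-b+\tau Ma(y)$ almost everywhere,

$$b-\tau M\,\mathbb E[a(y)]=\mathbb E[y].$$

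The residual of $\tau\nu_\Delta$ is therefore the centroid of $\mathcal Y(\Delta)$, which lies within $\sqrt{2\Delta}$ of the optimal residual in every dimension.

The bounds in parts (b) and (c) of Theorem 7 are asymptotically attained for (P$_2$), including their constants.

**Example 9 (Sharpness).** Let $m\ge2$ and write $y=(y_1,y')\in\mathbb R\times\mathbb R^{m-1}$. In (P$_2$), take $M=I$, $b=e_1$, $\tau=1$, and $f(r)=|r_1|+2\|r'\|$. Let $\mathcal A=\{e_1\}\cup\mathcal B$, where $\mathcal B=\{(0,u)\mid\|u\|=1\}$. Then $p^*=0$ and $\mathcal S^*=\{e_1\}$.

Let $\Delta,\epsilon<1$. We have $p(\mu)\ge\mu(\mathcal B)$, with equality when $|\mu|=1$ and $\mu$ is symmetric on $\mathcal B$. Hence $\omega(\mathcal B,\Delta)=\Delta$. The set

$$\mathcal Y(\Delta)=\{y\mid\|y'\|\le y_1+\Delta,\ y_1\le1\}$$

is a cone of height $1+\Delta$. No atom of $\mathcal B$ is $\epsilon$-exposed exactly when $\|y'\|<y_1-\epsilon$, which defines a similar cone of height $1-\epsilon$. As $\epsilon,\Delta\to0$, the probability in (b) is therefore

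$$1-\Big(\frac{1-\epsilon}{1+\Delta}\Big)^m\sim m(\epsilon+\Delta).$$

Likewise, $p(\nu_\Delta)\ge1-(1+\Delta)^{-m}\sim m\Delta$. ∎

The constant $\underline c$ is small when the solution has small coefficients. For smooth losses, this dependence can be avoided, because (P) does not require every atom of $x^*$. The gradient $w^*:=\nabla f(b-Mx^*)$ is the same for all solutions (Appendix A), and we set

$$\lambda_*:=\sigma_{\mathcal A}(M^*w^*).$$

This number equals $\lambda$ for $i=1$ and is positive for $i=3$. For $i=2$ it is the multiplier of the gauge constraint.

**Theorem 10 (Linear tolerance).** Let $f$ be $L$-smooth and $\lambda_*>0$. Let $x^*$ be a solution of (P$_i$) with support set $S$. For every $y\in\mathcal Y(\Delta)$, there is a nonnegative combination $\hat x$ of at most $|S|$ atoms from

$$\mathcal E_{\mathcal A}\Big(M^*y,\ \frac{4K\Delta}{\lambda_*}\Big)$$

such that $f(b-M\hat x)\le f(b-Mx^*)$. All but at most one of these atoms belong to $S$. For each $i$, the constant $4$ cannot be decreased.

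For (P$_1$), the relative tolerance thus falls from $\epsilon_1/\lambda$ to $2(\epsilon_1/\lambda)^2$, for all data and all dual feasible vectors. For (P$_3$), neither Theorem 7 nor Theorem 10 involves the bounds $\underline\beta$ and $\bar\beta$.

## 6 Primal retrieval

We say that retrieval *succeeds* if the selected cone contains a point with $f(b-Mx)\le\alpha$. Such a point is exactly feasible for (P). This section uses the following assumption.

**Assumption 11.** The loss $f$ is $L$-smooth, $\lambda_*>0$, and every solution $x^*$ of (P$_i$) satisfies $f(b-Mx^*)\le\alpha$.

As in [10], we also need the solutions of the relaxation to meet the cardinality bound. We state this hypothesis separately for each type of dictionary.

### 6.1 Primal retrieval for polyhedral atomic sets

Let $\mathcal A$ be finite. The cone $\mathsf{EssCone}_{\mathcal A,k}(M^*y)$ is generated by the $k$ atoms of least slack, with ties broken arbitrarily.

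**Proposition 12.** Suppose that $|\mathcal S^*|\le k$, and let $\mathcal B=\mathcal A\setminus\mathcal S^*$. Then

$$\mathbb P_\Delta[\text{retrieval fails}]\le m\Big(\frac{4K}{\lambda_*}+\frac1\tau\Big)\omega(\mathcal B,\Delta),$$

and the right-hand side tends to zero with $\Delta$. Moreover:

**(a)** If $f=\frac12\|\cdot\|^2$, then $\omega(\mathcal B,\Delta)=O(\sqrt\Delta)$.

**(b)** If a dual solution $y^*$ has $s_a(y^*)\ge\delta>0$ for all $a\in\mathcal B$, then $\omega(\mathcal B,\Delta)\le\Delta/\delta$.

The guarantee in [10, Corollary 9] assumes a margin $\delta$ and needs a gap of order $\delta^2$. Proposition 12 needs no margin. When there is one, a gap of order $\delta/m$ suffices for most dual vectors.

### 6.2 Primal retrieval for spectral atomic sets

Let $\mathcal A=\{uv^\top\mid\|u\|=\|v\|=1\}\subset\mathbb R^{n_1\times n_2}$ and $k<\min\{n_1,n_2\}$. Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and let $U_k$ and $V_k$ hold the leading $k$ singular vectors of $M^*y$. Following [10], we take

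$$\mathsf{EssCone}_{\mathcal A,k}(M^*y)=\{U_kCV_k^\top\mid C\in\mathbb R^{k\times k}\}.$$

**Proposition 13.** Let $\Gamma:=\max\{6/\tau,\ 16K(3\lambda_*+4K\tau)/\lambda_*^2\}$.

**(a)** Retrieval succeeds at every $y\in\mathcal Y(\Delta)$ for which $\sigma_1(M^*y)-\sigma_{k+1}(M^*y)\ge\Gamma\Delta$.

**(b)** Suppose that every solution has rank at most $k$. Then there is a closed set $\mathcal B$, disjoint from $\mathcal S^*$ and independent of $\Delta$, such that

$$\mathbb P_\Delta[\text{retrieval fails}]\le m(\Gamma+1/\tau)\,\omega(\mathcal B,\Delta)\longrightarrow0 .$$

When the dual solution has a spectral gap, no sampling is needed.

**Corollary 14.** Suppose that $\delta:=\sigma_1(M^*y^*)-\sigma_{k+1}(M^*y^*)>0$ at a dual solution $y^*$. If $y^{(t)}\to y^*$ and $d(y^{(t)})\to d^*$, then retrieval succeeds at $y^{(t)}$ for all large $t$. For $i=1,2$, it succeeds on all of $\mathcal Y(\Delta)$ once

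$$\Delta\le\min\{\delta^2/(32K),\ \delta/(2\Gamma)\}.$$

For a dual method with rate $O(t^{-q})$, the bound in [10, Corollary 15] is $O(\epsilon^{-4/q})$ iterations to reach misfit $\alpha+\epsilon$. Corollary 14 shows that the same algorithm stops after finitely many iterations with $\epsilon=0$. This is consistent with [10, Example 12], which shows that the solution of the relaxation need not itself lie in the selected cone.

### 6.3 Primal retrieval for general atomic sets

For a general dictionary, there may be no meaningful set of $k$ leading atoms. Theorem 7(c) suggests a rule that needs only one exposed atom per dual vector.

Draw $y_1,\dots,y_N$ independently from $\mathbb P_\Delta$. Select $k$ of the atoms $a(y_1),\dots,a(y_N)$ by farthest-first traversal [12]: start with the first atom, and repeatedly add one that is farthest from those already selected. If $N\le k$, select them all. Then minimize the loss over the cone generated by the selected atoms.

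**Proposition 15.** If $|\mathcal S^*|\le k$, this rule satisfies

$$\limsup_{\Delta\to0}\ \mathbb P[\text{retrieval fails}]\le\frac{2K\tau k}{\lambda_*N}.$$

The sample size $N$ does not depend on the dimensions, the smallest coefficient, or the separation between the optimal atoms, although the required gap may. This answers the question in [10] about other dictionaries whenever $|\mathcal S^*|\le k$.

### 6.4 Sampling the dual level set

Line 2 of Algorithm 1 can be carried out with $O(m)$ storage by the hit-and-run walk, which only evaluates $d$ along lines. We use the following result of Lovász and Vempala [16]. Suppose that a convex body in $\mathbb R^m$ contains a ball of radius $r$ and lies in a ball of radius $R$. Started at the center of the inner ball, hit-and-run is within total variation $\xi$ of uniform after $O\big(m^3(R/r)^2\log(R/(r\xi))\big)$ steps.

The proof of Lemma 18 provides a fixed ball $B^\circ$ on which $d$ is bounded. By convexity, the set in line 2 contains $(1-\theta)y^{(t)}+\theta B^\circ$ for some $\theta$ proportional to $\eta_t$. Thus $R/r=O(1/\eta_t)$.

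**Corollary 16.** Under the hypotheses of Proposition 12 or Proposition 13(b), Algorithm 1 terminates with probability one at a feasible point of (P). This remains true if line 2 is performed with total-variation errors $\xi_t\to0$.

*Proof.* Line 2 samples from $\mathcal Y(\Delta_t)$, where $\Delta_t=d(y^{(t)})-d^*+\eta_t\to0$. The probability of never stopping is at most the failure probability at any one iteration, and this tends to zero. ∎

## 7 Conclusion

The near-optimal level sets of the dual problem determine the optimal support and, when they are unique, the optimal coefficients. This holds even when the dual solution exposes far too many atoms. For smooth losses, the shrinkage built into the relaxation then makes primal retrieval exactly feasible.

Two limitations remain. The quantities $\underline c$ and $\omega$ depend on the instance, so Theorem 7 is not a computable safe-screening test. Also, the sampler in §6.4 preserves the storage bound, but we do not claim that it is competitive in running time. It would be useful to know whether a small amount of noise in a first-order dual method has the same effect.

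# Appendix

## A Duality and the optimal support

Suppose that $p(\mu)$ and $d(y)$ are finite. With $r=b-Mx_\mu$ and $s=\sigma_{\mathcal A}(M^*y)$, direct expansion gives

$$p(\mu)+d(y)=\big[F(r)+F^*(y)-\langle r,y\rangle\big]+\big[h(|\mu|)+h^*(s)-|\mu|s\big]+\int s_a(y)\,d\mu(a). \tag{1}$$

All three terms are nonnegative.

The function $p$ is convex and weakly lower semicontinuous. Since $F\ge0$, its sublevel sets have bounded mass and are weakly compact. Hence $p$ has minimizers, including one of mass $\tau$.

**Lemma 17.** Let $\mathcal B\subseteq\mathcal A$ be closed, $\kappa\ge0$, and $q\in\mathbb R$. Suppose that $p(\mu)-\kappa\mu(\mathcal B)\ge q$ for all $\mu$. Then there is a vector $z$ with $d(z)\le-q$ such that

$$g(z)+\langle Mx_\mu,z\rangle+\kappa\mu(\mathcal B)-h(|\mu|)\le-q\qquad\text{whenever }h(|\mu|)<\infty. \tag{2}$$

*Proof.* The function

$$\varphi(u):=\inf_\mu\{F(b-Mx_\mu+u)+h(|\mu|)-\kappa\mu(\mathcal B)\}$$

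is convex, and $\varphi(0)\ge q$. Let $\mu_0=0$ for $i=1,2$. For $i=3$, let $\mu_0$ represent the strictly feasible point in Assumption 3. Taking $\mu=\mu_0$ shows that $\varphi$ is bounded above near $0$, so it has a subgradient $z$ at $0$. The subgradient inequality at $u=r-b+Mx_\mu$ gives

$$F(r)+h(|\mu|)-\kappa\mu(\mathcal B)\ge q+\langle z,r-b+Mx_\mu\rangle\qquad\text{for all }r,\mu .$$

Optimizing over $r$ gives (2). Finally, put $\mu=t\delta_{a(z)}$ in (2), drop the nonnegative term $\kappa\mu(\mathcal B)$, and take the supremum over $t\ge0$. This gives $d(z)\le-q$. ∎

**Lemma 18.** The dual minimum is attained and equals $-p^*$. For $\Delta>0$, the set $\mathcal Y(\Delta)$ is compact and convex, and has nonempty interior.

*Proof.* Lemma 17 with $\kappa=0$ and $q=p^*$, together with (1), gives a dual solution $y^*$ of value $-p^*$. The set $\mathcal Y(\Delta)$ is closed and convex because $d$ is.

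Take $\mu_0$ as in the previous proof and put $r_0=b-Mx_{\mu_0}$. Then $F\le C$ on a ball of some radius $\rho>0$ about $r_0$, so $F^*(y)-\langle r_0,y\rangle\ge\rho\|y\|-C$. Identity (1) with $\mu=\mu_0$ shows that $\mathcal Y(\Delta)$ is bounded.

The convex set $\operatorname{dom}f^*$ contains $0$, has nonempty interior, and lies in $\operatorname{dom}F^*$. Its points near the origin therefore lie in $\operatorname{dom}d$. Thus $\operatorname{dom}d$ has nonempty interior, and $d$ is bounded on some ball $B^\circ$. For small $\theta>0$, the ball $(1-\theta)y^*+\theta B^\circ$ lies in $\mathcal Y(\Delta)$. ∎

**Lemma 19.** The set $\mathcal S^*$ is compact, and every minimizer of $p$ is concentrated on it. There is a constant $\underline c>0$ such that each $a\in\mathcal S^*$ has $\mu(\{a\})\ge\underline c$ for some minimizer $\mu$.

*Proof.* The pairs $(x_\mu,|\mu|)$ form the closed convex cone $\mathcal C$ generated by $\operatorname{conv}\mathcal A\times\{1\}$. The value $p(\mu)$ depends only on this pair, and the optimal pairs form a convex set $O$. Choose $\xi\in\operatorname{ri}O$, and let $G$ be the face of $\mathcal C$ with $\xi\in\operatorname{ri}G$. Then $G$ is a closed convex cone containing $O$ [21, §18]. Define the compact set $T:=\{a\in\mathcal A\mid(a,1)\in G\}$.

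Since $\xi\in\operatorname{ri}G$ and $T$ is bounded, there is $\underline c>0$ with $\xi-\underline c\,(a,1)\in G$ for all $a\in T$. Each $a\in T$ thus has weight at least $\underline c$ in a finitely supported minimizer. In particular, $T\subseteq\mathcal S^*$.

Conversely, let $\mu$ be a minimizer and let $a\in\mathcal A\setminus T$. Choose a closed ball $U$ about $a$ such that $U\times\{1\}$ misses $G$. The pair of $\mu$ lies in $G$ and is the sum of the pairs of its restrictions to $U$ and to the complement of $U$. Both summands lie in $G$, because $G$ is a face. If $\mu(U)>0$, dividing the first summand by $\mu(U)$ gives a point of $G\cap(U\times\{1\})$, a contradiction. Hence $\mu$ is concentrated on $T$, and $\mathcal S^*=T$. ∎

**Lemma 20.** Let $f$ be $L$-smooth and let $y$ be dual feasible. If $p(\mu)$ and $d(y,\beta)$ are finite, then

$$\int s_a(y)\,d\mu(a)+\frac{\beta}{2L}\big\|y/\beta-\nabla f(b-Mx_\mu)\big\|^2\le p(\mu)+d(y,\beta).$$

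*Proof.* Smoothness gives the refined Fenchel–Young inequality [23, Lemma A.2]

$$f(r)+f^*(w)-\langle r,w\rangle\ge\|w-\nabla f(r)\|^2/(2L).$$

For $i=1,2$, apply it to the first bracket in (1). For $i=3$, replace $F^*(y)$ on both sides of (1) by $\beta(f^*(y/\beta)+\alpha)$. Since $f(r)\le\alpha$, the first bracket is then at least $\beta[f(r)+f^*(y/\beta)-\langle r,y/\beta\rangle]$, and the same inequality applies. ∎

Apply Lemma 20 to any minimizer $\mu$ and a dual solution $(y^*,\beta^*)$. For $i=3$, the number $\beta^*$ exists because $d(0)=0>d^*$ implies $y^*\neq0$. We find that $w^*=\nabla f(b-Mx_\mu)=y^*/\beta^*$ is independent of $\mu$, and that

$$\langle Ma,w^*\rangle=\lambda_*\qquad\text{for all }a\in\mathcal S^*. \tag{3}$$

For $i=1,3$, the second bracket in (1) gives $\sigma_{\mathcal A}(M^*y^*)=\lambda$. Hence $\lambda_*=\lambda/\beta^*>0$.

## B Proofs of Theorem 7 and Corollary 8

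Write $\mathcal Y=\mathcal Y(\Delta)$. Fix a minimizer $\mu^*$ of mass $\tau$, and let $x^*=x_{\mu^*}$.

### Part (a)

Given $a\in\mathcal S^*$, take the minimizer supplied by Lemma 19. Identity (1) gives $\underline c\,s_a(y)\le\Delta$ for all $y\in\mathcal Y$. ∎

### Part (b)

First, we find one vector in $\mathcal Y$ at which every atom of $\mathcal B$ has large slack. Let $\omega'>\omega(\mathcal B,\Delta)$ and $\kappa:=\Delta/\omega'$. We claim that

$$p(\mu)-\kappa\mu(\mathcal B)\ge p^*-\Delta\qquad\text{for all }\mu. \tag{4}$$

If $p(\mu)\le p^*+\Delta$, then $\kappa\mu(\mathcal B)\le\Delta$, and (4) holds. If $p^*+\Delta<p(\mu)<\infty$, put $t=\Delta/(p(\mu)-p^*)$. The decomposition $(1-t)\mu^*+t\mu$ has value at most $p^*+\Delta$, so $t\mu(\mathcal B)\le\omega'$. Thus $\kappa\mu(\mathcal B)\le p(\mu)-p^*$, and (4) holds again.

Lemma 17 now provides $z\in\mathcal Y$. For $a\in\mathcal B$, inequality (2) with $\mu=\tau\delta_a$ reads

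$$g(z)+\tau\langle Ma,z\rangle+\tau\kappa-h(\tau)\le\Delta-p^* .$$

The Fenchel–Young inequality gives

$$g(z)\ge-F(b-Mx^*)-\langle Mx^*,z\rangle=h(\tau)-p^*-\langle Mx^*,z\rangle .$$

Define the linear functions

$$l_a(y):=\langle Mx^*/\tau-Ma,\,y\rangle=s_a(y)-\frac1\tau\int s_{a'}(y)\,d\mu^*(a').$$

The two inequalities above combine to give $l_a(z)\ge\kappa-\Delta/\tau$ for all $a\in\mathcal B$. Moreover, $l_a\le s_a$ everywhere, and (1) gives $l_a\ge-\Delta/\tau$ on $\mathcal Y$.

Next, we contract $\mathcal Y$ toward $z$. For $\theta\in(0,1)$, the set $(1-\theta)\mathcal Y+\theta z$ lies in $\mathcal Y$ and has probability $(1-\theta)^m\ge1-m\theta$. Every $y$ in this set satisfies

$$s_a(y)\ge l_a(y)\ge\theta\kappa-\Delta/\tau\qquad\text{for all }a\in\mathcal B .$$

The right-hand side exceeds $\epsilon$ when $\theta>\theta_0:=(\epsilon/\Delta+1/\tau)\,\omega'$. If $\theta_0<1$, letting $\theta\downarrow\theta_0$ bounds the probability in (b) by $m\theta_0$. If $\theta_0\ge1$, this bound is trivial. Letting $\omega'\downarrow\omega(\mathcal B,\Delta)$ proves the inequality.

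Finally, suppose that $\mathcal B\cap\mathcal S^*=\emptyset$. Any sequence with $p(\mu_j)\to p^*$ has a subsequence that converges weakly to a minimizer $\mu$. Since $\mathcal B$ is closed, this subsequence satisfies $\limsup_j\mu_j(\mathcal B)\le\mu(\mathcal B)$, which is zero by Lemma 19. Hence $\omega(\mathcal B,\Delta)\to0$. ∎

### Part (c)

Put $\ell:=d^*+\Delta=\Delta-p^*$. Define a concave function $\Lambda$ as follows.

- For $i=2$, let $\Lambda(y):=(\ell-g(y))/\tau$.
- For $i=1,3$, let $\Lambda(y):=\lambda$ if $g(y)\le\ell$, and $\Lambda(y):=-\infty$ otherwise.

Let $\phi(y):=\sigma_{\mathcal A}(M^*y)$ and $\psi:=\Lambda-\phi$. Then

$$\mathcal Y=\{y\mid\psi(y)\ge0\}\qquad\text{and}\qquad\psi\le\Delta/\tau\ \text{ on }\mathcal Y. \tag{5}$$

For $i=2$, this follows from $\psi=(\ell-d)/\tau$. For $i=1,3$, the upper bound holds because $\tau\psi(y)$ is the second bracket in (1) with $\mu=\mu^*$.

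Let $\mathbb E$ denote expectation under $\mathbb P_\Delta$, and let $\bar a:=\mathbb E[a(y)]$. Fix any $z$ with $\Lambda(z)>-\infty$. For $\theta\in[0,1)$, a change of variables gives

$$\int_{\mathcal Y}\psi\,dy=\int_{\mathbb R^m}\psi_+\,dy=(1-\theta)^m\int_{\mathbb R^m}\psi_+\big((1-\theta)y+\theta z\big)\,dy .$$

Restrict the last integral to $\mathcal Y$, and use $\psi_+\ge\psi$ and the concavity of $\Lambda$. We obtain

$$\mathbb E\psi\ \ge\ J(\theta):=(1-\theta)^m\,\mathbb E\big[(1-\theta)\Lambda(y)+\theta\Lambda(z)-\phi(y+\theta(z-y))\big].$$

Equality holds at $\theta=0$, so the right derivative of $J$ at $0$ is nonpositive.

The function $\phi$ is convex and Lipschitz, and $Ma(y)$ is a subgradient at $y$. Hence $\nabla\phi(y)=Ma(y)$ almost everywhere. Using dominated convergence and $\langle Ma(y),y\rangle=\phi(y)$, we compute

$$J'(0^+)=-m\,\mathbb E\psi+\Lambda(z)-\mathbb E\Lambda-\langle M\bar a,z\rangle+\mathbb E\phi=\Lambda(z)-\langle M\bar a,z\rangle-(m+1)\,\mathbb E\psi .$$

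Together with (5), this shows that

$$\Lambda(z)-\langle M\bar a,z\rangle\le(m+1)\Delta/\tau\qquad\text{for all }z. \tag{6}$$

It remains to convert (6) into a primal bound. Since $F$ is closed and convex,

$$\inf_z\{g(z)+t\langle M\bar a,z\rangle\}=-F(b-tM\bar a). \tag{7}$$

For $i=2$, inequality (6) says that $g(z)+\tau\langle M\bar a,z\rangle\ge\ell-(m+1)\Delta=-p^*-m\Delta$ for all $z$. By (7), $p(\tau\nu_\Delta)\le p^*+m\Delta$.

For $i=1,3$, put $\lambda':=\lambda-(m+1)\Delta/\tau\ge\lambda/2$. Inequality (6) says that $\langle M\bar a,z\rangle\ge\lambda'$ whenever $g(z)\le\ell$. Slater's condition holds for this constraint, because $g(y^*)=d^*<\ell$. There is therefore a multiplier $\zeta\ge0$ such that

$$\langle M\bar a,z\rangle+\zeta(g(z)-\ell)\ge\lambda'\qquad\text{for all }z\in\operatorname{dom}g .$$

Since $0\in\operatorname{dom}g$ and $\lambda'>0$, we must have $\zeta>0$. With $t=1/\zeta$, identity (7) gives

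$$F(b-tM\bar a)+t\lambda'\le p^*-\Delta .$$

Because $F\ge0$, it follows that $t\le2p^*/\lambda$. Therefore

$$p(t\nu_\Delta)=F(b-tM\bar a)+t\lambda\le p^*+t(\lambda-\lambda')\le p^*+\frac{2p^*}{\lambda\tau}(m+1)\Delta .\qquad∎$$

### Proof of Corollary 8

For (a), Theorem 7(a) gives $\mathcal S^*\subseteq\mathcal E_{\mathcal A}(M^*y,C\Delta)$. For the other direction, fix $\rho>0$ and apply Theorem 7(b) with $\epsilon=C\Delta$ and $\mathcal B=\{a\in\mathcal A\mid\operatorname{dist}(a,\mathcal S^*)\ge\rho\}$. If $\mathcal A$ is finite and $\rho$ is small, then $\mathcal B=\mathcal A\setminus\mathcal S^*$.

For (b), let $\Delta_j\to0$ and $\nu_{\Delta_j}\to\nu$ weakly. Theorem 7(c) gives $t_j>0$ with $p(t_j\nu_{\Delta_j})\to p^*$. Along a subsequence, $t_j\nu_{\Delta_j}$ converges weakly to a minimizer $\mu$, which is nonzero by Assumption 3. Then $t_j\to|\mu|$, and so $\nu=\mu/|\mu|$. If the minimizer is unique, weak compactness implies that $\nu_\Delta$ converges. The volume formula follows from the portmanteau theorem. ∎

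## C Proof of Theorem 10

Write $x^*=\sum_{a\in S}c_aa$ as in Definition 1. If $y=0$, every atom is exposed and we take $\hat x=x^*$. Otherwise, choose $\beta$ with $d(y,\beta)=d(y)$, and put

$$w:=y/\beta,\qquad\epsilon':=\frac{4K\Delta}{\beta\lambda_*},\qquad\rho:=\|M\|_{\mathcal A}\|w-w^*\| .$$

The atoms that we may use are those with $s_a(w)\le\epsilon'$. Let $D:=\{a\in S\mid s_a(w)>\epsilon'\}$ and $\eta:=\sum_{a\in D}c_a$. If $D$ is empty, take $\hat x=x^*$. Otherwise, Lemma 20, divided by $\beta$, gives

$$\eta\epsilon'+\frac{\rho^2}{2K}\le\frac{\Delta}{\beta}=\frac{\epsilon'\lambda_*}{4K}. \tag{8}$$

We replace the atoms in $D$ by the exposed atom $a_0:=a(y)$. Let $q:=\lambda_*-\langle Ma_0,w^*\rangle\ge0$. For any $a\in D$, equation (3) gives

$$\epsilon'+q<s_a(w)+q=\langle M(a_0-a),\,w-w^*\rangle\le2\rho .$$

Hence $\rho^2\ge\epsilon'q$, and (8) yields

$$0<\eta\le\frac{\lambda_*-2q}{4K}. \tag{9}$$

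In particular, $t:=(\lambda_*-q)/K-\eta$ is positive. Define

$$\hat x:=\sum_{a\in S\setminus D}c_aa+ta_0 .$$

This point uses at most $|S|$ atoms, all of them permitted. Since $\|M(x^*-\hat x)\|\le\|M\|_{\mathcal A}(\eta+t)$, smoothness gives

$$f(b-M\hat x)-f(b-Mx^*)\le\lambda_*\eta-(\lambda_*-q)t+\frac K2(\eta+t)^2=(2\lambda_*-q)\eta-\frac{(\lambda_*-q)^2}{2K}. \tag{10}$$

By (9), the right-hand side is at most

$$\frac{(2\lambda_*-q)(\lambda_*-2q)-2(\lambda_*-q)^2}{4K}=-\frac{\lambda_*q}{4K}\le0 .$$

Finally, we show that the constant is optimal. Given $0<C<4$, choose $c$ with $1/4<c<1/C$. In $\mathbb R^2$, let $M=I$, $f=\frac12\|\cdot\|^2$, and $\mathcal A=\{\pm a_+,\pm a_-\}$, where $a_\pm=(\pm\cos\vartheta,\sin\vartheta)$. Put

$$y^*=(0,1/\sin\vartheta),\qquad x^*=c(a_++a_-),\qquad b=x^*+y^* .$$

With $\lambda=1$, $\tau=2c$, and $\alpha=f(y^*)$, the pair $(x^*,y^*)$ is optimal for all three problems, and $K=\lambda_*=\beta^*=1$. The distance from $b$ to the line through $a_+$ is

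$$\|y^*\|\cos\vartheta\,(1+2c\sin^2\vartheta)=\|y^*\|\big(1+(2c-\tfrac12)\vartheta^2+O(\vartheta^4)\big).$$

Fix $\vartheta>0$ so small that this exceeds $\|y^*\|$. Then no multiple of $a_+$ fits the data as well as $x^*$.

Define $y$ by $\langle a_+,y\rangle=1$ and $\langle a_-,y\rangle=1-s$. For small $s>0$, its gap in each of the three problems is at most

$$\Delta:=cs+\tfrac12\|y-y^*\|^2=cs+O(s^2).$$

Hence $C\Delta<s$ for small $s$, and $\mathcal E_{\mathcal A}(y,C\Delta)=\{a_+\}$. The theorem therefore fails with $C$ in place of $4$. ∎

## D Proof of Proposition 12

Let $\epsilon=4K\Delta/\lambda_*$, and suppose that $\mathcal E_{\mathcal A}(M^*y,\epsilon)$ misses $\mathcal B$. This set then has at most $k$ atoms, and all other atoms have strictly larger slack. It is therefore contained in every set of $k$ leading atoms, and retrieval succeeds by Theorem 10. Theorem 7(b) bounds the probability of the contrary event.

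For (a), let $p(\mu)\le p^*+\Delta$ and $r=b-Mx_\mu$. Here $w^*$ is the optimal residual, and Lemma 20 at $(y^*,\beta^*)$ gives $\|r-w^*\|^2\le2\Delta/\beta^*$. Also $|\mu|\le\tau+O(\sqrt\Delta)$. This is immediate for $i=2,3$, and for $i=1$ it follows from

$$\lambda|\mu|\le\lambda\tau+\Delta+f(w^*)-f(r).$$

The minimizers of $p$ form the polyhedron $\{\mu\ge0\mid b-Mx_\mu=w^*,\ |\mu|\le\tau\}$. Hoffman's theorem [14] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Thus $\mu$ is within $O(\sqrt\Delta)$ of a minimizer, and that minimizer vanishes on $\mathcal B$.

For (b), identity (1) at $y^*$ gives $\delta\,\mu(\mathcal B)\le\int s_a(y^*)\,d\mu\le\Delta$ whenever $p(\mu)\le p^*+\Delta$. ∎

## E Proofs of Proposition 13 and Corollary 14

### Part (a)

Let $Z=M^*y$ have singular values $\sigma_j$, and put $P=U_kU_k^\top$ and $Q=V_kV_k^\top$. For an atom $a=uv^\top$, write

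$$u'=(I-P)u,\qquad v'=(I-Q)v,\qquad\chi(a):=\|u'\|^2+\|v'\|^2 .$$

Then

$$u^\top Zv\le\sigma_1\|Pu\|\|Qv\|+\sigma_{k+1}\|u'\|\|v'\|\le\sigma_1-\tfrac12(\sigma_1-\sigma_{k+1})\chi(a).$$

Thus $s_a(y)\ge\frac12\Gamma\Delta\,\chi(a)$. Let $\mu^*$ be a minimizer of mass $\tau$, representing $X^*$. By (1),

$$\eta:=\int\chi\,d\mu^*\le2/\Gamma\le\tau/3 .$$

We first compress $X^*$ to $X':=PX^*Q$. Since $a-PaQ=u'v^\top+Pu\,v'^\top$, the Cauchy–Schwarz inequality gives

$$\|X^*-X'\|_*\le\int(\|u'\|+\|v'\|)\,d\mu^*\le\sqrt{2\tau\eta}.$$

Let $W=M^*w^*$, whose spectral norm is $\lambda_*$. By (3), each $a=uv^\top\in\mathcal S^*$ satisfies $Wv=\lambda_*u$ and $W^\top u=\lambda_*v$. Hence

$$\langle W,a-PaQ\rangle=\lambda_*\chi(a)-u'^\top Wv'\le\tfrac32\lambda_*\chi(a).$$

Integrating gives $\langle W,X^*-X'\rangle\le\frac32\lambda_*\eta$. Since $\langle W,X^*\rangle=\lambda_*\tau$, it follows that $\langle W,X'\rangle\ge\lambda_*\tau/2$.

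Next, we scale up. Let $t=\lambda_*/(4K)$ and $\hat X:=(1+t/\tau)X'$, which lies in the selected cone. We have $\|X'\|_*\le\tau$, and $\|MX\|\le\|M\|_{\mathcal A}\|X\|_*$ for all $X$. Smoothness therefore gives

$$\begin{aligned}f(b-M\hat X)-f(b-MX^*)&\le\tfrac32\lambda_*\eta-\tfrac12\lambda_*t+\tfrac K2\big(\sqrt{2\tau\eta}+t\big)^2\\&\le\big(\tfrac32\lambda_*+2K\tau\big)\eta-\tfrac12\lambda_*t+Kt^2\\&\le\frac{3\lambda_*+4K\tau}{\Gamma}-\frac{\lambda_*^2}{16K}\ \le\ 0 .\qquad∎\end{aligned}$$

### Part (b)

Let $\mathcal U$ be the span of the left factors of the atoms in $\mathcal S^*$. A minimizer $\mu$ representing $X$ satisfies $XW^\top=\lambda_*\int uu^\top d\mu$. If $k+1$ atoms of $\mathcal S^*$ had linearly independent left factors, averaging minimizers that use them would give a solution of rank greater than $k$. Hence $\dim\mathcal U\le k$.

The set $\mathcal B:=\{uv^\top\in\mathcal A\mid u\perp\mathcal U\}$ is closed and disjoint from $\mathcal S^*$. Suppose that retrieval fails at $y\in\mathcal Y(\Delta)$. By part (a), $\sigma_1-\sigma_{k+1}<\Gamma\Delta$. Choose a unit vector $q\in\mathbb R^{k+1}$ with $U_{k+1}q\perp\mathcal U$. The atom $(U_{k+1}q)(V_{k+1}q)^\top$ lies in $\mathcal B$ and has slack at most $\sigma_1-\sigma_{k+1}$. Theorem 7(b) with $\epsilon=\Gamma\Delta$ completes the proof. ∎

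### Proof of Corollary 14

Weyl's inequality gives

$$\sigma_1(M^*y)-\sigma_{k+1}(M^*y)\ge\delta-2\|M\|_{\mathcal A}\|y-y^*\| .$$

The first claim follows from Proposition 13(a). For $i=1,2$, Lemma 20 gives $\|M\|_{\mathcal A}\|y-y^*\|\le\sqrt{2K\Delta}$ on $\mathcal Y(\Delta)$. Under the stated bound on $\Delta$, the spectral gap is therefore at least $\delta/2\ge\Gamma\Delta$. ∎

## F Proof of Proposition 15

Take a sequence $\Delta_j\to0$ that attains the limit superior. By Corollary 8(b), we may assume that $\nu_{\Delta_j}\to\nu=\mu/|\mu|$, where $\mu$ is a minimizer. Then $|\mu|\le\tau$, and $\mu$ is concentrated on $\mathcal S^*$, which has at most $k$ atoms.

For a tuple $(a_1,\dots,a_N)\in(\mathcal S^*)^N$, let $\eta$ be the $\mu$-mass of the atoms that do not appear in it. Call the tuple *good* if $\eta<\lambda_*/(4K)$. Since $s(1-s)^N\le se^{-sN}\le1/(2N)$ on $[0,1]$, the usual missing-mass estimate under $\nu^{\otimes N}$ gives

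$$\mathbb E\,\eta=|\mu|\sum_{a\in\mathcal S^*}\nu(\{a\})\big(1-\nu(\{a\})\big)^N\le\frac{\tau k}{2N}.$$

By Markov's inequality, a tuple is good with probability at least $1-2K\tau k/(\lambda_*N)$.

Given a good tuple, delete the missing atoms from $\mu$ and add weight $\lambda_*/K-\eta$ to $a_1$. The resulting point $\hat x$ is a nonnegative combination of $a_1,\dots,a_N$. Calculation (10), with $q=0$, shows that

$$f(b-M\hat x)\le\alpha+2\lambda_*\eta-\frac{\lambda_*^2}{2K}<\alpha .$$

Now perturb each entry of the tuple by at most $\rho$. The perturbed entries lie in at most $k$ balls of radius $\rho$. Farthest-first traversal selects an atom within $2\rho$ of each of them, since otherwise $k+1$ entries would have pairwise distances greater than $2\rho$. Each original entry is therefore within $3\rho$ of a selected atom. For small $\rho$, substituting these selected atoms in $\hat x$ keeps the misfit below $\alpha$, by continuity of $f$.

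Retrieval thus succeeds on an open neighborhood in $\mathcal A^N$ of the set of good tuples. Since $\nu_{\Delta_j}^{\otimes N}\to\nu^{\otimes N}$ weakly, the portmanteau theorem gives the stated bound. ∎
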